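\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OCP}[1]{\textnormal{(\textbf{OCP})}$_{#1}$}

\title{\LARGE \bf A Short Penalty Proof of the Vanishing-Delay Theorem for Control-Affine Systems with Quadratic Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonalli, H\'eriss\'e and Tr\'elat studied the minimum-energy transfer to a point for a single-input control-affine system with smooth bounded vector fields and a state delay. Assuming that the non-delayed problem has a unique solution, with a unique extremal lift which is normal, they proved that solutions exist for small delays, that their lifts are normal, and that states, adjoint vectors and controls converge as the delay vanishes. We give a short, self-contained proof under the same assumptions. The terminal constraint is replaced by a penalty, and one compactness argument then yields convergence, normality and reachability of the target. No implicit function theorem, open mapping theorem or continuity of the differential of the end-point mapping is needed.
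\end{abstract}

\section{Introduction}

Fix $M,T>0$, a history $\phi\in C^0([-M,0],\R^n)$, a target $\bar x\in\R^n$ and smooth vector fields $f_0,f_1,f_2$ on $\R^n$. Given a delay $\tau\in[0,M]$ and a control $v\in L^2=L^2([0,T],\R)$, the state obeys
\begin{equation}\label{dyn}
\begin{cases}
\dot y(t)=f_0(y(t))+f_1(y(t-\tau))+v(t)f_2(y(t)),\\
y=\phi\ \text{ on }[-M,0].
\end{cases}
\end{equation}
Problem \OCP{\tau} is to minimize $\|v\|^2=\int_0^T v^2\,dt$ over the \emph{admissible} controls, those for which $y(T)=\bar x$. The non-delayed problem is \OCP{0}.

The Pontryagin Maximum Principle (PMP) \cite{pontr} for this problem uses the Hamiltonian $q\,(f_0(y)+f_1(z)+vf_2(y))+q^0v^2$, where $z$ is the delayed state and $q$ is a row vector. Along a solution $(y,v)$ of \eqref{dyn}, put
\[
A=df_0(y)+v\,df_2(y),\qquad B=df_1(y).
\]
An \emph{extremal lift} of $(y,v)$, or briefly a \emph{lift} of $v$, is a nonzero pair $(q,q^0)$, with $q$ absolutely continuous on $[0,T]$ and $q^0\le0$ constant, such that almost everywhere on $[0,T]$
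\begin{gather}
\dot q(t)=-q(t)A(t)-q(t+\tau)B(t),\label{adj}\\
q(t)f_2(y(t))+2q^0v(t)=0.\label{max}
\end{gather}
In \eqref{adj} we always set $q(t)=0$ for $t>T$. Equation \eqref{max} is the maximization condition, since the Hamiltonian is concave in $v$. A lift is \emph{normal} if $q^0\ne0$, and it can then be scaled so that $q^0=-1$.

To initialize a shooting method for \OCP{\tau} from \OCP{0}, one wants the lifts of the two problems to be close for small $\tau$. This was established in \cite{BHT}, under assumptions recalled below. That proof first constructs admissible controls by an implicit function theorem with a parameter. It then obtains optimal controls and their convergence. Finally it treats the adjoint vectors in three steps, which rest on the continuity of the differential of the end-point mapping in the delay and, for the weak topology, in the control. The extensions \cite{BHT2}, \cite{BHT3} to more general systems work with Pontryagin cones, and \cite{BHT3} again starts from controllability, through a conic implicit function theorem. The sampled-data analogue \cite{BT} also relies on a separate reachability theorem.

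The idea of this note is to dispense with the controllability step. We minimize the cost plus $K$ times the distance to the target, a problem which always has a solution. A minimizer that misses the target has an adjoint vector of final length exactly $K$. But if $K\to\infty$ slowly as $\tau\to0$, the adjoint vectors of the minimizers converge. For small $\tau$ the minimizers must therefore hit the target. They are then the solutions of \OCP{\tau}, and their convergence has already been proved.

The ingredients are classical. Exact penalties go back to Eremin and Zangwill (see \cite{burke}), and the comparison of the weight with the norm of a multiplier appears in \cite{HM}. Limits of normalized multipliers of penalized problems are used in \cite{mcshane}, \cite{BO}, and variational proofs that normality implies controllability can be found in \cite{clarke}. The same terminal penalty is studied in \cite{dolg}, for non-delayed problems assumed to have a solution. Penalty methods for delayed systems appear in \cite{colonius}, \cite{WT}. The compactness of trajectories and of normalized multipliers is already used in \cite{BHT}; see also \cite{trelat}. Our contribution is to tie the weight to the delay, so that a single passage to the limit gives the whole theorem.

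Section II states the result and Section III proves it. Section IV concludes. Section V proves the two elementary facts about \eqref{dyn} and \eqref{adj} that are used.

\section{Assumptions and Main Result}

The assumptions are those of \cite{BHT}:
\begin{itemize}
\item[$(H_1)$] The fields $f_0,f_1,f_2$ are bounded.
\item[$(H_2)$] There is exactly one solution $(x,u)$ of \OCP{0}.
\item[$(H_3)$] Up to scaling, $(x,u)$ has exactly one extremal lift, and this lift is normal. We write it $(p,-1)$.
\end{itemize}

Under $(H_1)$, system \eqref{dyn} has a unique solution $x_{\tau,v}$ on $[-M,T]$. Likewise, the linear equation \eqref{adj} has a unique solution for each value of $q(T)$. Both facts are the Cauchy--Lipschitz theorem with integrable coefficients, applied on successive intervals of length $\tau$ when $\tau>0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the uniform norm.

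\begin{theorem}\label{main}
Assume $(H_1)$, $(H_2)$ and $(H_3)$. There is $\bar\tau>0$ such that, for $0<\tau<\bar\tau$, \OCP{\tau} has a solution, every solution has an extremal lift, and all these lifts are normal. For any choice of solutions $(x_\tau,u_\tau)$ and of lifts $(p_\tau,-1)$, as $\tau\to0$,
\begin{itemize}
\item $x_\tau\to x$ uniformly on $[-M,T]$;
\item $p_\tau\to p$ uniformly on $[0,T]$;
\item $u_\tau\to u$ in $L^\infty$, and in particular weakly in $L^2$.
\end{itemize}
\end{theorem}

This contains \cite[Theorem 1]{BHT}, which states weak convergence of the controls. The improvement to $L^\infty$ is a known consequence of the convergence of the adjoint vectors (compare \cite[Remark 4]{BT}).

\section{Proof of Theorem \ref{main}}

We use a compactness statement (Lemma \ref{compact}) and the first variation formula (Lemma \ref{variation}), both proved in the Appendix. The PMP itself is not invoked.

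\subsection{Existence Theorem for the Penalized Problem}

\begin{theorem}\label{pen}
Assume $(H_1)$, and let $\tau\in[0,M]$ and $K>0$. Then
\[
J(v)=\|v\|^2+K\,|x_{\tau,v}(T)-\bar x|
\]
attains its minimum on $L^2$. Every minimizer has a lift $(q,-1)$. If the minimizer is not admissible, this lift can be chosen with $|q(T)|=K$.
\end{theorem}

\noindent\textbf{Proof:} A minimizing sequence is bounded in $L^2$. By Lemma \ref{compact}(a) and the weak lower semicontinuity of the norm, a subsequence converges weakly to a minimizer.

Let $v$ be any minimizer, $y=x_{\tau,v}$ and $e=y(T)-\bar x$. Let $Q$ be the matrix solution of \eqref{adj} with $Q(T)=I$, and set $g=Qf_2(y)$. By Lemma \ref{variation}, for each $w\in L^2$,
\begin{multline*}
J(v+\varepsilon w)=\|v\|^2+2\varepsilon\int_0^T vw\,dt\\
+K\Big|e+\varepsilon\int_0^T gw\,dt\Big|+O(\varepsilon^2).
\end{multline*}
If $e\neq0$, the derivative at $\varepsilon=0$ exists and vanishes for all $w$, so $2v=\psi g$ with $\psi=-Ke^\top/|e|$. If $e=0$, the same argument shows that $v$ is orthogonal to every $w$ orthogonal to the $n$ components of $g$. Then $v$ lies in their span, so again $2v=\psi g$ for some row vector $\psi$. In both cases $q=\psi Q$ satisfies \eqref{adj} and \eqref{max} with $q^0=-1$, and $q(T)=\psi$.~$\Box$

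\subsection{Convergence Theorem}

\noindent\textbf{Proof of Theorem \ref{main}:} For $\tau\in(0,M]$, set
\[
d_\tau=|x_{\tau,u}(T)-\bar x|,\qquad K_\tau=(\tau+d_\tau)^{-1/2}.
\]
Lemma \ref{compact}(a), applied with $v_k=u$, shows that $d_\tau\to0$ as $\tau\to0$. Hence
\begin{equation}\label{weight}
K_\tau\to\infty\qquad\text{and}\qquad K_\tau d_\tau\to0.
\end{equation}
Let $J_\tau$ be the functional of Theorem \ref{pen} with $K=K_\tau$, and let $S_\tau\ne\emptyset$ be its set of minimizers.

\medskip
\noindent\textbf{Convergence:} Let $\tau_k\to0$, $v_k\in S_{\tau_k}$ and $y_k=x_{\tau_k,v_k}$. Let $(q_k,q_k^0)$ be any lift of $v_k$, scaled so that $\|q_k\|_\infty+|q_k^0|=1$. With $c=1/(1+\|p\|_\infty)$, we claim that
\begin{equation}\label{conv}
y_k\to x,\qquad (q_k,q_k^0)\to c\,(p,-1)\qquad\text{uniformly.}
\end{equation}
Indeed, the inequality $J_{\tau_k}(v_k)\le J_{\tau_k}(u)$ reads
\begin{equation}\label{compare}
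\|v_k\|^2+K_{\tau_k}|y_k(T)-\bar x|\le\|u\|^2+K_{\tau_k}d_{\tau_k}.
\end{equation}
Thus $(v_k)$ is bounded. By Lemma \ref{compact}, every subsequence has a further subsequence along which $v_k\rightharpoonup v$, $y_k\to x_{0,v}$, and $(q_k,q^0_k)$ tends to a lift of $v$ for the delay $0$. By \eqref{weight} and \eqref{compare}, $x_{0,v}(T)=\bar x$ and $\|v\|\le\|u\|$. So $v=u$ by $(H_2)$, and the limit lift is $c\,(p,-1)$ by $(H_3)$ and the scaling. These limits do not depend on the subsequence, which proves \eqref{conv}.

\medskip
\noindent\textbf{Normality:} There is $\bar\tau\in(0,M]$ such that, for $0<\tau<\bar\tau$, every lift $(q,q^0)$ of every $v\in S_\tau$ satisfies
\begin{equation}\label{key}
|q(T)|<K_\tau\,|q^0|.
\end{equation}
Otherwise there would be a sequence as above with $K_{\tau_k}|q_k^0|\le|q_k(T)|\le1$, whereas $K_{\tau_k}\to\infty$ and $|q_k^0|\to c>0$. By \eqref{key}, all these lifts are normal.

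\medskip
\noindent\textbf{Existence:} Let $0<\tau<\bar\tau$. If some $v\in S_\tau$ were not admissible, Theorem \ref{pen} would give it a lift $(q,-1)$ with $|q(T)|=K_\tau$, contrary to \eqref{key}. So all minimizers of $J_\tau$ are admissible. Since $J_\tau$ equals the cost on admissible controls, the nonempty set $S_\tau$ is exactly the set of optimal controls of \OCP{\tau}.

\medskip
Every solution of \OCP{\tau} therefore has a lift, by Theorem \ref{pen}, and has only normal lifts, by \eqref{key}. Along any sequence $\tau_k\to0$, \eqref{conv} gives $x_{\tau_k}\to x$ and $p_{\tau_k}=q_k/|q_k^0|\to p$ uniformly. Finally, by \eqref{max},
\[
u_\tau=\tfrac12\,p_\tau f_2(x_\tau)\longrightarrow\tfrac12\,p f_2(x)=u\quad\text{in }L^\infty.\qquad\Box
\]

\subsection{Remarks}

Inequality \eqref{key} is what replaces the implicit function theorem. In \cite{BHT}, optimal controls are compared with admissible controls close to $u$, which have to be constructed first. In \eqref{compare} the competitor is $u$ itself, although it may miss the target when $\tau>0$.

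The variant without uniqueness indicated in \cite{BHT}, \cite{BHT3} has the same proof. Keep $(H_1)$, and assume only that \OCP{0} has a solution $(x,u)$ and that all lifts of all its solutions are normal. Then \eqref{conv} becomes convergence of a subsequence to some solution of \OCP{0} and to one of its lifts. That lift is normal, which is all that \eqref{key} requires. Existence and normality thus persist, and convergence holds along subsequences.

\section{Conclusion and Perspectives}

Under $(H_1)$--$(H_3)$, the theorem of \cite{BHT} follows from the first variation of an unconstrained functional and one passage to the limit. As in \cite{BHT}, the threshold $\bar\tau$ is not explicit. The argument relies on the affine dependence on the control and on the absence of control constraints. We have not examined whether it can also shorten the proofs of the more general results of \cite{BHT3}.

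\section{Appendix}

Only $(H_1)$ is assumed here. The letter $C$ denotes constants independent of $k$, $\varepsilon$ and $t$.

\begin{lemma}\label{compact}
Let $\tau_k\to\tau$ in $[0,M]$ and let $(v_k)$ be bounded in $L^2$.
\begin{itemize}
\item[(a)] Along a subsequence, $v_k\rightharpoonup v$ in $L^2$ and $x_{\tau_k,v_k}\to x_{\tau,v}$ uniformly on $[-M,T]$.
\item[(b)] Let $(q_k,q_k^0)$ be a lift of $v_k$ for the delay $\tau_k$, with $\|q_k\|_\infty+|q_k^0|=1$. Along a further subsequence, these lifts converge uniformly on $[0,T]$ to a lift of $v$ for the delay $\tau$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof:} Extract a subsequence with $v_k\rightharpoonup v$. If uniformly bounded functions $a_k$ converge almost everywhere to $a$, they converge in $L^2$. Hence, for every $t\in[0,T]$,
\begin{equation}\label{ws}
\int_0^t a_k\to\int_0^t a,\qquad\int_0^t v_ka_k\to\int_0^t va.
\end{equation}

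(a) Put $y_k=x_{\tau_k,v_k}$. Then $y_k=\phi$ on $[-M,0]$, and $|\dot y_k|\le C(1+|v_k|)$ on $[0,T]$. By the Cauchy--Schwarz inequality, the $y_k$ are uniformly bounded and equicontinuous. The Arzel\`a--Ascoli theorem gives a subsequence converging uniformly to some $y$. In particular $y_k(t-\tau_k)\to y(t-\tau)$. By \eqref{ws}, the integral form of \eqref{dyn} passes to the limit, so $y=x_{\tau,v}$.

(b) The $y_k$ stay in a compact set and $|q_k|\le1$, so \eqref{adj} gives $|\dot q_k|\le C(1+|v_k|)$. As in (a), a subsequence of $(q_k,q_k^0)$ converges uniformly to some $(q,q^0)$, with $q^0\le0$ and $\|q\|_\infty+|q^0|=1$. Moreover $q_k(t+\tau_k)\to q(t+\tau)$ whenever $t+\tau\ne T$. For $t+\tau<T$ this follows from uniform convergence, and for $t+\tau>T$ both sides are eventually zero. By \eqref{ws}, equations \eqref{adj} and \eqref{max}, integrated over $[0,t]$, pass to the limit. So $(q,q^0)$ is a lift of $v$.~$\Box$

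\begin{lemma}\label{variation}
Let $\tau\in[0,M]$, $v,w\in L^2$ and $y=x_{\tau,v}$. Let $Q$ be the $n\times n$ matrix solution of \eqref{adj} with $Q(T)=I$ and $Q(t)=0$ for $t>T$. Then, as $\varepsilon\to0$,
\[
x_{\tau,v+\varepsilon w}(T)=y(T)+\varepsilon\int_0^T Qf_2(y)\,w\,dt+O(\varepsilon^2).
\]
\end{lemma}

\noindent\textbf{Proof:} Put $h=x_{\tau,v+\varepsilon w}-y$, which vanishes on $[-M,0]$. For $|\varepsilon|\le1$ the trajectories stay in a fixed ball, on which the first and second derivatives of the $f_i$ are bounded. Subtracting the two state equations and using $\int_0^t|h(s-\tau)|\,ds\le\int_0^t|h|\,ds$, we get
\[
|h(t)|\le C|\varepsilon|+C\int_0^t(1+|v|)\,|h|\,ds.
\]
So $\|h\|_\infty\le C|\varepsilon|$ by Gronwall's inequality. Taylor's formula then gives
\[
\dot h(t)=(Ah)(t)+(Bh)(t-\tau)+\varepsilon w(t)f_2(y(t))+r(t),
\]
with $|r|\le C\varepsilon^2(1+|v|+|w|)$. Together with \eqref{adj}, this yields
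\begin{multline*}
\frac{d}{dt}(Qh)(t)=Q(t)\,(Bh)(t-\tau)-Q(t+\tau)\,(Bh)(t)\\
+\varepsilon\,Q(t)f_2(y(t))w(t)+Q(t)r(t).
\end{multline*}
Integrate over $[0,T]$. The left side gives $h(T)$. The first two terms on the right cancel after a shift by $\tau$, because $h$ vanishes before $0$ and $Q$ vanishes after $T$. The last term contributes $O(\varepsilon^2)$.~$\Box$

\end{document}
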